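\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}

\title[Sharp degree bounds for polynomial scalarization]
{Sharp degree bounds for order-preserving polynomial scalarization in robust vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how well order-preserving polynomial scalarizing functions of degree $p$ can approximate a nonconvex robust Pareto front.
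Consider problems with $l\ge2$ objectives taking values in $[0,1]$, and Pareto values with Geoffrion trade-off bound $M\in(1,\infty]$.
For $p\ge\log l$, the worst-case error of the utopia point method has order $(\log l)/p$.
We prove that the best worst-case error of all order-preserving polynomials has order $((\log l)/p)^{1/\varrho}$, where $\varrho\in(0,\frac12]$ solves $\cos\pi\varrho=M^{-\varrho}$.
The constants depend only on $M$.
The exponent $1/\varrho$ is $2$ without a trade-off bound, $3$ for $M=8$ and $4$ for $M=4$.
It is attained by an explicit separable scalarization whose minimizers are all properly Pareto.
\end{abstract}

\maketitle

\section{Introduction}

The objectives of a vector optimization problem usually conflict, so one looks for its Pareto solutions.
A standard way to find them is to minimize an increasing function of the objectives; see, e.g., \cite{Ehrgott}.
If the data are polynomial and the scalar problems are passed to Lasserre's hierarchy \cite{Lasserre01}, it is natural to take a polynomial for this function.
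Its degree then governs the size of the first semidefinite relaxation.

Han, Jiao, Lee and Yin \cite{HJLY} follow this route for nonconvex robust problems.
They replace the worst-case objectives by ``joint+marginal'' majorants \cite{Lasserre10} and minimize the $p$-th power of a weighted $\ell_p$-distance to a utopia point.
The Pareto front is in general recovered only as $p\to\infty$, and they name the cost of large $p$ as the drawback of the method \cite[Section 1.2]{HJLY}.
We ask how much of this degree can be saved by a better polynomial, and we answer with matching upper and lower bounds.

\subsection{Problem setting and solution concepts}
Following \cite{HJLY,KL}, consider
\begin{equation}\label{RVPOP}
\min_{x\in\Omega}\ F(x):=\bigl(F_1(x),\dots,F_l(x)\bigr),\qquad F_i(x):=\max_{u\in\mathcal U}f_i(x,u),\tag{RVPOP}
\end{equation}
where $\Omega:=\{x\in\R^n\colon g_j(x,v)\ge0\text{ for all }v\in\mathcal V,\ j=1,\dots,m\}$.
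The $f_i$ and $g_j$ are polynomials, and $\mathcal U,\mathcal V$ are nonempty compact basic semi-algebraic sets.
Our standing assumption is the following; its last part only fixes the units.
\begin{framed}
\noindent{\bf (H)} We have $l\ge2$, the set $\Omega$ is nonempty and compact, and the compact set $Y:=F(\Omega)$ lies in $Q:=[0,1]^l$.
\end{framed}
We work in the objective space, so the definitions below apply to any nonempty compact $Y\subseteq Q$.
Inequalities between vectors are componentwise.
We write $\max y$ and $\min y$ for the largest and the smallest component of $y$.

\begin{definition}[cf.\ \cite{Geoffrion}]
A point $z\in Y$ is a \emph{Pareto value} if no other $y\in Y$ satisfies $y\le z$.
For $1<M<\infty$, it is \emph{$M$-proper} if
\begin{equation}\label{proper}
\max(z-y)\le M\max(y-z)\qquad\text{for all }y\in Y.
\end{equation}
It is \emph{properly Pareto} if it is $M$-proper for some finite $M$.
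By convention, \emph{$\infty$-proper} means Pareto.
\end{definition}

Thus $M$ is the trade-off bound in \cite[Definition 1.3]{HJLY}.
We measure how well a set $A\subseteq Y$ approximates a Pareto value $z$ by
\[
\err(z,A):=\inf_{y\in A}\max(y-z)\ge0 .
\]
If $z$ is $M$-proper and $M<\infty$, this is within a factor $M$ of the distance from $z$ to $A$ in the maximum norm.

\subsection{The utopia point method and polynomial scalarizations}
A \emph{utopia point} is a vector $y^U$ with $y^U<y$ for all $y\in Y$.
The utopia point method minimizes over $Y$ the functions
\begin{equation}\label{utopia}
y\mapsto\sum_{i=1}^l\bigl(\lambda_i(y_i-y_i^U)\bigr)^r,\qquad\lambda>0 .
\end{equation}
Let $\A_p$ be the set of all their minimizers, for all weights, all utopia points and all $r\in[1,p]$.
The closure of $\bigcup_p\A_p$ contains the Pareto front \cite[Theorem 4.25]{Ehrgott}.
We compare $\A_p$ with the following set.

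\begin{definition}
A polynomial $s$ is \emph{order-preserving} on a box if $s(y)<s(y')$ for all $y<y'$ in the box.
For an integer $p\ge1$, let $\B_p$ be the set of all minimizers over $Y$ of all polynomials of degree at most $p$ that are order-preserving on $Q$.
\end{definition}

Order preservation is exactly the property that makes every minimizer weakly Pareto for every compact $Y\subseteq Q$, as two-point sets show.
The polynomials defining $\B_p$ need not be separable or convex, and they may be chosen with full knowledge of $Y$.
Methods that add variables or constraints, such as the epigraph form of the Chebyshev scalarization, are outside this model.

Taking suprema over all problems \eqref{RVPOP} with $l$ objectives satisfying {\bf (H)}, and over their $M$-proper values $z$, we put
\[
E^{\rm ut}(p,l,M):=\sup\err(z,\A_p),\qquad E^{\rm poly}(p,l,M):=\sup\err(z,\B_p).
\]
Three lines of earlier work are relevant to these quantities.
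\begin{itemize}
\item[A.] Li \cite{Li} and Goh and Yang \cite{GY} study when a power of the objectives convexifies a front, and Messac and Ismail-Yahaya \cite{MI} relate the order of a scalarizing function to that of the front.
Closest to us, Neussel and Stein \cite{NS1} give a size of the norm parameter that suffices to approximate points with a given trade-off bound within a given tolerance.
More general transformations and monotone scalarizing functions are studied in \cite{NS2,HHRT}.
We know of no earlier lower bound that covers all order-preserving polynomials of a given degree.
\item[B.] Klivans and Servedio \cite{KS} use sums of Chebyshev polynomials to sign-represent an intersection of $l$ halfspaces with margin $\eps$ in degree $O(\eps^{-1/2}\log l)$.
Our upper bound for $M=\infty$ is a monotone version of their idea.
Lower bounds for sign representation, such as \cite{MP,Sherstov}, do not involve monotonicity.
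Our lower bound depends on it, since the quadratic $\sum_i(y_i-z_i)^2$ recovers $z$ exactly.
\item[C.] The equation for $\varrho$ comes from the theory around the $\cos\pi\rho$ theorem for entire functions \cite{Boas}.
We borrow from it the integration against $t^{-\varrho-1}$, as used by Kjellberg \cite{Kjellberg}, and the Lindel\"of products $\prod_j(1+t/j^{1/\varrho})$.
\end{itemize}

\subsection{Contributions}
Let $1<M\le\infty$, and let $\varrho=\varrho(M)\in(0,\frac12]$ solve
\begin{equation}\label{rho}
\cos\pi\varrho=M^{-\varrho}.
\end{equation}
For instance, $\varrho(4)=\frac14$, $\varrho(8)=\frac13$ and $\varrho(\infty)=\frac12$.
Under {\bf (H)} we prove the following.
\begin{itemize}
\item[(i)] For integers $p\ge\log l$, with constants depending only on $M$,
\[
E^{\rm ut}(p,l,M)\asymp\frac{\log l}{p},\qquad
E^{\rm poly}(p,l,M)\asymp\Bigl(\frac{\log l}{p}\Bigr)^{1/\varrho}
\]
(Theorem~\ref{main}).
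So the worst-case degree needed for a small error $\eps$ can be lowered from order $\eps^{-1}\log l$ to order $\eps^{-\varrho}\log l$, and no further.
For each finite $M$ and each $l$, one cubic problem on a polytope gives both lower bounds for all $p$.
\item[(ii)] The optimal order is attained by separable polynomials $\sum_i\psi(y_i-\bar z_i)$, with $\bar z$ on a finite grid.
Neither $\psi$ nor the grid depends on $Y$, and all minimizers are properly Pareto (Theorem~\ref{upper}).
\item[(iii)] The exponent also governs individual problems.
Suppose that $l=2$ and the front has a corner $z$ in the interior of $Q$, with left and right slopes $-m_-$ and $-m_+$, where $0<m_-<m_+<\infty$.
Then $\err(z,\A_p)\asymp1/p$, while $\err(z,\B_p)=p^{-1/\varrho(M)+o(1)}$ with $M=\sqrt{m_+/m_-}$ (Theorem~\ref{corner}).
\end{itemize}

Section~\ref{s2} collects the univariate tools.
The new scalarization is built in Section~\ref{s3}, and the lower bounds are proved in Section~\ref{s4}.
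Section~\ref{s5} states the resulting scheme and gives an example, and Section~\ref{s6} concludes.

\section{Preliminaries}\label{s2}

We write $|\cdot|$ for the maximum norm on $\C^l$, $e_i$ for the unit vectors, and $\one:=(1,\dots,1)$.
Unless stated otherwise, $c,C,C_0,C_1,\dots$ are positive constants depending only on $M$, and $c,C$ may change from line to line.
By continuity, an order-preserving polynomial satisfies $s(y)\le s(y')$ whenever $y\le y'$ in its box.

Put $\kappa:=1/M\in[0,1)$.
The function $-\sigma^{-1}\log\cos\pi\sigma$ increases continuously from $0$ to $\infty$ on $(0,\frac12)$.
Hence \eqref{rho} defines $\varrho(M)$ uniquely, as a continuous increasing function of $M$.

For $\kappa>0$ we use the kernel
\[
k(u):=\log\frac{u+\kappa}{|u-1|}\quad(u\ge0),\qquad k(1):=+\infty .
\]
It is negative for $u<(1-\kappa)/2$ and positive for $u>(1-\kappa)/2$, and $k\ge k(0)=-\log M$.
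For $0<\sigma<1$ we have the classical integrals
\begin{equation}\label{mellin}
\int_0^\infty\log\Bigl(1+\frac1u\Bigr)u^{\sigma-1}du=\frac{\pi}{\sigma\sin\pi\sigma},\qquad
\int_0^\infty\log\Bigl|1-\frac1u\Bigr|u^{\sigma-1}du=\frac{\pi\cos\pi\sigma}{\sigma\sin\pi\sigma}.
\end{equation}
They give the identity behind both of our bounds:
\begin{equation}\label{balance}
\int_0^\infty k(u)u^{\varrho-1}du=\frac{\pi(\kappa^\varrho-\cos\pi\varrho)}{\varrho\sin\pi\varrho}=0 .
\end{equation}

We also use Chebyshev's inequality \cite{Rivlin}.
If a real polynomial $q$ of degree at most $p$ satisfies $|q|\le1$ on $[-1,1]$, then $|q(t)|\le T_p(|t|)\le(2|t|)^p$ for real $|t|\ge1$, where $T_p(\cosh\vartheta)=\cosh p\vartheta$.

\begin{lemma}\label{growth}
Let $1<M\le\infty$, and let $q$ be a real polynomial of degree at most $p$ with $|q(t)|\le|q(-\kappa t)|$ for $0\le t\le1$.
Then
\[
|q(-r)|\le|q(0)|\exp(Cp\,r^\varrho)\qquad\text{for all }r\ge0 .
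\]
\end{lemma}

\begin{proof}
If $\kappa=0$, Chebyshev's inequality gives $|q(-r)|\le|q(0)|T_p(1+2r)\le|q(0)|e^{2p\sqrt r}$.

Let $\kappa>0$ and $q\not\equiv0$.
Then $q(0)\ne0$, for otherwise $|q(-\kappa t)/q(t)|$ would tend to a limit less than $1$ as $t\to0$.
Let $\zeta_j$ be the zeros of $q$, with multiplicity, and put $r_j:=|\zeta_j|>0$.
Since $|\zeta_j+\kappa t|\le r_j+\kappa t$ and $|\zeta_j-t|\ge|r_j-t|$, the hypothesis gives
\begin{equation}\label{zerosum}
\sum_jk(r_j/t)\ge0\qquad(0<t\le1).
\end{equation}
Put $H(b):=-\int_0^bk(u)u^{\varrho-1}du$.
By \eqref{balance} and the sign pattern of $k$, the continuous function $H$ is positive on $(0,\infty)$.
Moreover $b^{-\varrho}H(b)\le\varrho^{-1}\log M$, with equality in the limit $b\to0$.
In particular $H(b)\ge cb^\varrho$ on $(0,1]$.

For $0<a\le1$, the substitution $u=r_j/t$ gives
\[
\int_a^1k(r_j/t)\,t^{-\varrho-1}dt=r_j^{-\varrho}\bigl(H(r_j)-H(r_j/a)\bigr).
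\]
Let $\nu(a)$ be the number of $j$ with $r_j\le a$.
Summing over $j$ and using \eqref{zerosum}, we get
\[
c\,a^{-\varrho}\nu(a)\le\sum_jr_j^{-\varrho}H(r_j/a)\le\sum_jr_j^{-\varrho}H(r_j)\le p\,\varrho^{-1}\log M .
\]
Thus $\nu(a)\le Cpa^\varrho$ for $a\le1$.
The same holds for $a>1$, because $\nu\le p$.
Finally,
\[
\log\Bigl|\frac{q(-r)}{q(0)}\Bigr|\le\sum_j\log\Bigl(1+\frac r{r_j}\Bigr)=\int_0^\infty\frac{r\,\nu(a)}{a(a+r)}\,da\le\frac{\pi C}{\sin\pi\varrho}\,p\,r^\varrho .\qedhere
\]
\end{proof}

The next lemma is a standard use of the maximum principle.

\begin{lemma}\label{fill}
Let $A>0$, and let $g$ be a polynomial with $|g(\sigma)|\le\exp(A|\sigma|^\varrho)$ for all real $\sigma$ with $|\sigma|\ge1$.
Then $|g(\sigma)|\le e^{3A}$ for all complex $\sigma$ with $|\sigma|\le1$.
\end{lemma}

\begin{proof}
On the domain $\C\setminus\{\sigma\in\R\colon|\sigma|\ge1\}$, the principal branch defines a harmonic function $U(\sigma):=\operatorname{Re}(1-\sigma^2)^{\varrho/2}$.
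Since $\varrho\le\frac12$,
\[
1+\sqrt2\,U(\sigma)\ge1+|1-\sigma^2|^{\varrho/2}\ge|\sigma|^\varrho .
\]
Hence the subharmonic function $\log|g|-A(1+\sqrt2\,U)$ has upper limit at most $0$ at every boundary point and at infinity.
It is therefore nonpositive.
In the unit disc, $1+\sqrt2\,U\le1+2^{3/4}<3$.
\end{proof}

\section{The Lindel\"of product scalarization}\label{s3}

For integer $r$, the derivative of each summand in \eqref{utopia} has all its zeros at the utopia point.
We spread the zeros out instead, placing the $j$-th one at a distance proportional to $j^\beta$ below a reference point.
Here and below, $\beta:=1/\varrho\ge2$.

\begin{lemma}\label{lindelof}
If $M<\infty$, then $\sum_{j\ge1}k\bigl((j/a)^\beta\bigr)\ge-C_1$ for all $a\ge1$.
\end{lemma}

\begin{proof}
We may assume that $a$ is not an integer, since otherwise the sum is $+\infty$.
Write
\[
k(v^\beta)=\log\frac{v^2+1}{|v^2-1|}+h(v),\qquad
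h(v):=\log\frac{v^\beta+\kappa}{v^2+1}+\log\frac{v^2-1}{v^\beta-1}.
\]
The function $h$ is $C^1$ on $[0,\infty)$, with $h=O(v^{-2})$ and $h'=O(v^{-3})$ at infinity.
Over $(0,\infty)$, the integral of $k(v^\beta)$ is $0$ by \eqref{balance}, and that of the first summand is $\pi$ by \eqref{mellin} with $\sigma=\frac12$.
So $\int_0^\infty h=-\pi$.
Comparing a Riemann sum with this integral, we obtain
\[
\sum_{j\ge1}h(j/a)\ge-\pi a-\int_0^\infty|h'| .
\]
Euler's products give
\[
\sum_{j\ge1}\log\frac{j^2+a^2}{|j^2-a^2|}=\log\frac{\sinh\pi a}{|\sin\pi a|}\ge\pi a-1 .
\]
Adding the last two inequalities proves the lemma.
\end{proof}

\begin{lemma}\label{psi}
Let $1<M\le\infty$, $l\ge2$ and $0<\eta\le1$.
There is a polynomial $\psi$ of degree at most $C_0\eta^{-\varrho}\log l$ such that $\psi(0)=0$, $\psi'>0$ on $\R$, and
\begin{equation}\label{psiineq}
\psi(t)+(l-1)\,\psi\bigl(-\min\{1,M(t+2\eta)\}\bigr)>0\qquad\text{for }C_0\eta\le t\le1 .
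\end{equation}
\end{lemma}

\begin{proof}
Put $R:=1/\eta$.
We take
\[
\psi(t):=\Psi(t/\eta),\qquad\Psi(\tau):=\int_0^\tau\bigl(\eta+W(u)^{2N}\bigr)\,du ,
\]
with a polynomial $W$ of degree at most $CR^\varrho$ and a positive integer $N\le C\log l$, chosen below.
Then only \eqref{psiineq} needs proof.

\emph{Case $M=\infty$.}
Let $D:=\lceil\sqrt R\,\rceil$ and
\[
W(\tau):=\prod_{j=1}^D\Bigl(1+\frac{\tau}{R\sin^2(j\pi/(2D+1))}\Bigr),
\quad\text{so that}\quad
W(-R\sin^2\vartheta)=\frac{\sin(2D+1)\vartheta}{(2D+1)\sin\vartheta}.
\]
The second formula gives $W(\tau)^2\le\min\{1,1/|\tau|\}$ on $[-R,0)$.
The first gives $W\ge2$ on $[3,\infty)$, because $R\sin^2(\pi/(2D+1))\le\pi^2/4<3$.
Let $N$ be the least integer with $4^N\ge3l$; then $N\ge2$.
We get $-\Psi(-R)\le3$, and $\Psi(\tau)\ge4^N\ge3l$ for $\tau\ge4$.
This proves \eqref{psiineq}.

\emph{Case $M<\infty$.}
For $r,\tau>0$,
\begin{equation}\label{factor}
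\log\frac{1+\tau/r}{|1-M\tau/r|}=k\Bigl(\frac r{M\tau}\Bigr).
\end{equation}
Fix an integer $J$ with $J\log M\ge C_1+14$, and apply Lemma~\ref{lindelof} with $a=(M\tau)^\varrho$.
Each of the first $J$ terms tends to $-\log M$ as $\tau\to\infty$.
So there is $\tau_0\ge1$, depending only on $M$, with
\begin{equation}\label{thirteen}
\sum_{j>J}k\Bigl(\frac{j^\beta}{M\tau}\Bigr)\ge13\qquad(\tau\ge\tau_0).
\end{equation}
Let $D:=J+\lceil(6MR)^\varrho\rceil$ and
\[
W(\tau):=\Bigl(1+\frac\tau{D^\beta}\Bigr)^{4D}\prod_{j=J+1}^D\Bigl(1+\frac\tau{j^\beta}\Bigr).
\]
The first factor makes up for the omitted tail of the infinite product.
Indeed, $1/u\le k(u)\le4/u$ for $u\ge2$, and $D^\beta\ge2M\tau$ for $0<\tau\le3R$.
For such $\tau$ we thus have
\[
\sum_{j>D}k\Bigl(\frac{j^\beta}{M\tau}\Bigr)\le4M\tau D^{1-\beta}\le4D\,k\Bigl(\frac{D^\beta}{M\tau}\Bigr).
\]
With \eqref{factor} and \eqref{thirteen}, this gives $|W(-M\tau)|\le e^{-13}W(\tau)$ for $\tau_0\le\tau\le3R$.

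The zeros of $W$ are negative, and the reciprocals of their moduli sum to at most $4+\pi^2/6<6$.
Hence $|W(\tau)|\le e^{6|\tau|}$ on $\R$, and $W(\tau+2)\le e^{12}W(\tau)$ for $\tau\ge0$.
It follows that
\[
|W(-M(\tau+2))|\le
\begin{cases}
K:=e^{6M(\tau_0+2)},&-2\le\tau\le\tau_0,\\
\frac12W(\tau),&\tau_0\le\tau\le R .
\end{cases}
\]
Put $\tau_1:=2K(J+1)^\beta$, which depends only on $M$.
Then $W(\tau_1)\ge2K$, and $W$ increases on $[0,\infty)$.
Therefore
\[
\max\bigl\{1,|W(-M(u+2))|\bigr\}\le\tfrac12W(\max\{u,\tau_1\})\qquad(-2\le u\le R).
\]
For $\tau_1+1\le\tau\le R$ we have $W(\tau_1)^{2N}\le\Psi(\tau)$, and so
\begin{align*}
-\Psi(-M(\tau+2))&=M\int_{-2}^\tau\bigl(\eta+W(-M(u+2))^{2N}\bigr)\,du\\
&\le2M4^{-N}\Bigl((\tau_1+2)W(\tau_1)^{2N}+\int_{\tau_1}^\tau W^{2N}\Bigr)
\le2M(\tau_1+3)4^{-N}\Psi(\tau).
\end{align*}
Let $N$ be the least integer with $4^N\ge2M(\tau_1+3)\,l$.
The last bound is then at most $\Psi(\tau)/l$.
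As $\psi$ is increasing, \eqref{psiineq} follows.
\end{proof}

For a reference point $\bar z\in Q$, define
\begin{equation}\label{sz}
s_{\bar z}(y):=\sum_{i=1}^l\psi(y_i-\bar z_i).
\end{equation}
This polynomial is order-preserving on every box.
It is an achievement function in the spirit of Wierzbicki \cite{Wierzbicki}, with $\bar z$ taking the place of the weights.

\begin{theorem}\label{upper}
Let $\psi$ be as in Lemma~\ref{psi}, let $Y\subseteq Q$ be compact, and let $y$ minimize $s_{\bar z}$ over $Y$.
\begin{itemize}
\item[(a)] The point $y$ is properly Pareto.
\item[(b)] If $z\in Y$ is $M$-proper and $z\le\bar z\le z+\eta\one$, then $\max(y-z)\le(C_0+1)\eta$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $0<a\le\psi'\le b$ on $[-1,1]$.
For $y'\in Y$, the mean value theorem gives $\sum_ic_i(y_i'-y_i)\ge0$ with some $c_i\in[a,b]$.
Hence $a\max(y-y')\le(l-1)\,b\max(y'-y)$.

(b) Put $t:=\max(y-\bar z)\le1$, so that $\max(y-z)\le t+\eta$.
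Suppose that $t\ge C_0\eta$.
Every component of $y-\bar z$ is at least $-1$.
If $M<\infty$, then by \eqref{proper} every component is also at least $-M(t+\eta)-\eta\ge-M(t+2\eta)$.
Now \eqref{psiineq} gives $s_{\bar z}(y)>0\ge s_{\bar z}(z)$, a contradiction.
\end{proof}

\begin{corollary}\label{upcor}
Let $Y\subseteq Q$ be compact, let $z\in Y$ be $M$-proper with $1<M\le\infty$, and let $p\ge\log l$ be an integer.
Then
\[
\err(z,\B_p)\le C\Bigl(\frac{\log l}p\Bigr)^{1/\varrho},\qquad\err(z,\A_p)\le\frac{4\log l}p .
\]
\end{corollary}

\begin{proof}
For the first bound, use Theorem~\ref{upper} with $\bar z=z$ and $\eta=(C_0(\log l)/p)^{1/\varrho}$.
If this $\eta$ exceeds $1$, the bound is trivial.

The second bound is the classical one.
Take $y^U=-\one$, $\lambda_i=1/(z_i+1)$ and $r=p$ in \eqref{utopia}.
The value at $z$ is $l$, so a minimizer $y$ satisfies $y_i-z_i\le(l^{1/p}-1)(z_i+1)\le4(\log l)/p$.
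\end{proof}

\section{The lower bounds for \eqref{RVPOP}}\label{s4}

Let $w_i:=(1+\kappa)e_i-\one$ for $i=1,\dots,l$.
Along $w_i$, the $i$-th objective increases at rate $\kappa$ and all others decrease at rate $1$.
This is the most extreme trade-off allowed by \eqref{proper}.
We study functions $s$ that satisfy, for some $\eps\in[0,1]$,
\begin{equation}\label{sep}
s(-\eps\one)\le0,\qquad s(tw_i)\ge0\quad(0\le t\le1,\ i=1,\dots,l).
\end{equation}

\begin{lemma}\label{key}
Let $1<M\le\infty$, $l\ge2$ and $p\ge\log l$.
If a polynomial $s$ of degree at most $p$ is order-preserving on $[-1,1]^l$ and satisfies \eqref{sep}, then $\eps\ge c\,((\log l)/p)^{1/\varrho}$.
\end{lemma}

\begin{proof}
Condition \eqref{sep} persists when $\eps$ increases, and the claim is trivial for $\eps>\frac12$.
So assume $0<\eps\le\frac12$.
Averaging over the permutations of the variables, as in \cite{MP}, preserves all hypotheses.
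So assume also that $s$ is symmetric.

\emph{Step 1: growth on a cone.}
Put $q(t):=s(tw_i)$, which does not depend on $i$.
For $0\le t\le1$,
\[
tw_2=(-t,\kappa t,-t,\dots,-t)\le(-\kappa^2t,\kappa t,\dots,\kappa t)=-\kappa tw_1 .
\]
Hence $0\le q(t)\le q(-\kappa t)$, and Lemma~\ref{growth} applies to $q$.
Consider the cone
\[
\mathcal K:=\{y\in\R^l\colon\max y\ge\kappa|y|,\ \min y\le-\kappa|y|\}=-\mathcal K .
\]
If $y\in\mathcal K$ and $r:=|y|\le1$, then $rw_i\le y\le-rw_j$ for suitable $i,j$.
Thus
\[
0\le s(y)\le q(-r)\le s(0)\exp(Cp|y|^\varrho).
\]
The cone has nonempty interior because $\kappa<1$, and $s\not\equiv0$.
Therefore $s(0)>0$, and we normalize $s(0)=1$.
If $y\in\mathcal K$ and $|y|>1$, Chebyshev's inequality on the line $\R y$ gives $|s(y)|\le e^{Cp}(2|y|)^p$.
After enlarging $C$, we have $|s(y)|\le\exp(Cp|y|^\varrho)$ on all of $\mathcal K$.

\emph{Step 2: growth on $\C^l$.}
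Let $y\in\R^l\setminus\{0\}$ and $a:=|y|(1+\kappa)/(1-\kappa)$.
For real $|\sigma|\ge1$, the point $y+\sigma a(e_1-e_2)$ has two components of opposite signs and of modulus at least $|\sigma|a-|y|$.
Its norm is at most $|\sigma|a+|y|\le2a|\sigma|$.
Since $|\sigma|a-|y|\ge\kappa(|\sigma|a+|y|)$, this point lies in $\mathcal K$.
Lemma~\ref{fill}, evaluated at $\sigma=0$, extends the bound of Step 1 to all real $y$, with a larger $C$.

For $\zeta\in\C^l\setminus\{0\}$, apply Lemma~\ref{fill} to $\sigma\mapsto s(\operatorname{Re}\zeta+\sigma\operatorname{Im}\zeta)$.
The argument has norm at most $2|\zeta||\sigma|$ for real $|\sigma|\ge1$.
Evaluating at $\sigma=\sqrt{-1}$, we get
\[
|s(\zeta)|\le\exp(C_2\,p\,|\zeta|^\varrho)\qquad(\zeta\in\C^l),
\]
where $C_2$ does not depend on $l$.
In particular, $|s|\le S:=\exp(C_2\,p\,(10\eps)^\varrho)$ on the polydisc $|\zeta|\le10\eps$.

\emph{Step 3: $s$ is small on a segment.}
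Fix $b\in[1,2]$, and put $y:=-b\eps\one$ and $h:=(1+\kappa)b\eps\le4\eps$.
Then $s(y)\le0$ and $s(y+he_i)=s(b\eps w_i)\ge0$.
Hence
\[
l\,|s(y)|\le\sum_{i=1}^l\bigl(s(y+he_i)-s(y)\bigr)=\sum_{j\ge1}\gamma_jh^j,\qquad
\gamma_j:=\sum_{i=1}^l\frac{\partial_i^js(y)}{j!}.
\]
Average $s(y+\sigma\omega)$ over all $\omega\in\C^l$ whose components are $j$-th roots of unity.
Among the monomials in $\omega$ of total degree $j$, only $\omega_1^j,\dots,\omega_l^j$ have nonzero average.
So $\gamma_j$ is the coefficient of $\sigma^j$ in this average.
Cauchy's estimate on $|\sigma|=8\eps$ gives $|\gamma_j|\le S(8\eps)^{-j}$.
We conclude that
\[
|s(-b\eps\one)|\le S/l\qquad(1\le b\le2).
\]

\emph{Step 4: comparison with $s(0)$.}
The function
\[
G(u):=s\Bigl(\bigl(-\tfrac32+\tfrac14(u+u^{-1})\bigr)\eps\one\Bigr)
\]
is holomorphic for $u\ne0$.
By Step 3, $|G|\le S/l$ on $|u|=1$.
For $u_0:=3+\sqrt8$ we have $u_0+u_0^{-1}=6$ and $u_0^2+u_0^{-2}=34$.
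Thus $G(u_0)=s(0)=1$, and $|G|\le S$ on $|u|=u_0^2$.
Hadamard's three-circles theorem gives $1\le S^2/l$.
This means that $\log l\le2C_2\,p\,(10\eps)^\varrho$.
\end{proof}

For the functions \eqref{utopia}, a stronger bound holds.

\begin{lemma}\label{keyut}
Let $1<M\le\infty$, $l\ge2$ and $p\ge\log l$.
Let $s(y)=\sum_ia_i(y_i+d_i)^r-a_0$, where $1\le r\le p$, $a_0\in\R$, and $a_i>0$, $d_i\ge1$ for $i=1,\dots,l$.
If $s$ satisfies \eqref{sep}, then $\eps\ge c\,(\log l)/p$.
\end{lemma}

\begin{proof}
Fix $N>1$ with $\theta:=(1+\kappa)N/(N-1)<2$.
As before, we may assume $0<N\eps\le\frac12$.
Put $\phi_i(t):=a_i(t+d_i)^r$.
Subtract $s(-N\eps\one)$ from both sides of $s(-\eps\one)\le s(N\eps w_j)$, and sum over $j$:
\[
l\sum_i\bigl(\phi_i(-\eps)-\phi_i(-N\eps)\bigr)\le\sum_i\bigl(\phi_i(\kappa N\eps)-\phi_i(-N\eps)\bigr).
\]
Each $\phi_i$ is convex, and $\phi_i'(\kappa N\eps)\le(1+4N\eps)^{r-1}\phi_i'(-N\eps)$.
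Hence $l\le\theta e^{4Np\eps}$.
Finally, $\log(l/\theta)\ge(1-\log_2\theta)\log l$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $1<M\le\infty$, and let $\varrho$ be given by \eqref{rho}.
There are $c,C>0$, depending only on $M$, such that for all $l\ge2$ and all integers $p\ge\log l$,
\begin{gather*}
c\,\Bigl(\frac{\log l}p\Bigr)^{1/\varrho}\le E^{\rm poly}(p,l,M)\le C\,\Bigl(\frac{\log l}p\Bigr)^{1/\varrho},\\
c\,\frac{\log l}p\le E^{\rm ut}(p,l,M)\le C\,\frac{\log l}p .
\end{gather*}
The lower bounds hold already for problems without uncertainty, with cubic objectives on a polytope.
For $M<\infty$, both hold at one Pareto value of one problem, neither depending on $p$, and all Pareto values of that problem are $M$-proper.
\end{theorem}

\begin{proof}
The upper bounds are Corollary~\ref{upcor}.
For the lower bounds, let
\[
\Omega:=\Bigl\{(t,\xi)\in[0,1]\times\R^l\colon\xi\ge0,\ \sum_j\xi_j=1\Bigr\}.
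\]
After $\xi_l$ is eliminated, this is a full-dimensional polytope in $\R^l$.
Put $o:=\frac12\one$ and
\begin{equation}\label{hard}
F_i(t,\xi):=\frac12+\frac t4\Bigl(\kappa+(1+\kappa)\Bigl(\xi_i-\sum_j\xi_j^2\Bigr)\Bigr),\qquad i=1,\dots,l .
\end{equation}
The number $\xi_i-\sum_j\xi_j^2$ lies in $[-1,\frac14]$, and it is nonnegative if $\xi_i=\max\xi$.
Hence $Y\subseteq Q$, and
\begin{equation}\label{rays}
F(t,e_i)=o+\tfrac t4w_i,\qquad F(t,\xi)\ge o+\tfrac t4w_i\quad\text{if }\xi_i=\max\xi .
\end{equation}

\emph{Case $M<\infty$.}
For $i\ne j$ and $t,t'\ge0$, the vector $v=tw_i-t'w_j$ has $\max v=\kappa t+t'$ and $-\min v=t+\kappa t'$.
So $-\min v\le M\max v$, and the same inequality holds for all real multiples of $w_i$.
Inequality \eqref{proper} persists when $y$ increases.
By \eqref{rays}, the Pareto values are therefore exactly the points $o+\frac t4w_i$ with $0\le t\le1$, and they are all $M$-proper.

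Take $z:=o$.
Let $y=F(t,\xi)$ minimize over $Y$ an order-preserving polynomial $s$ of degree at most $p$.
By \eqref{rays},
\[
\max(y-z)\ge\kappa t/4,\qquad y\ge o-\tfrac t4\one .
\]
So $v\mapsto s(o+\frac14v)-s(y)$ satisfies \eqref{sep} with $\eps=t$.
Lemma~\ref{key} gives the lower bound for $E^{\rm poly}$.
If $s$ is instead of the form \eqref{utopia} with $r\le p$, then $y^U<\frac14\one$, so the same argument works with Lemma~\ref{keyut}.

\emph{Case $M=\infty$.}
We have $E^{\rm ut}(p,l,\infty)\ge E^{\rm ut}(p,l,2)$, so only $E^{\rm poly}$ remains.
Let $c\le1$ be the constant of Lemma~\ref{key}, and put $\eps:=\frac c2((\log l)/p)^2$.
Take \eqref{hard} with $\kappa=0$, and add $\frac14(1-t)(2t-\eps)$ to every objective.
The new set $Y$ lies in $Q$.
It contains $z:=o-\frac\eps4\one$ (at $t=0$) and all points $o+\frac14w_i$ (at $t=1$).

For $t\le\frac12$ we have $F(t,\xi)\ge z$, because $-t+(1-t)(2t-\eps)\ge-\eps$.
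For $t\ge\frac12$ the added term is nonnegative, so $\max(F(t,\xi)-z)\ge\eps/4$ by \eqref{rays}.
In particular, $z$ is a Pareto value.

Suppose that $y$ minimizes an order-preserving polynomial $s$ of degree at most $p$ and that $\max(y-z)<\eps/4$.
Then $y\ge z$.
Also $tw_i\ge w_i$ for $0\le t\le1$, since $\kappa=0$.
So $v\mapsto s(o+\frac14v)-s(y)$ satisfies \eqref{sep}, contrary to Lemma~\ref{key}.
Hence $\err(z,\B_p)\ge\eps/4$.
\end{proof}

With two objectives, a concave corner arises where two local fronts cross transversally.
At such a corner the two slopes determine the exponent.

\begin{theorem}\label{corner}
Let $l=2$, let $Y\subseteq Q$ be compact, and let $z$ be a Pareto value in the interior of $Q$.
Suppose that near $z$ the Pareto front is the graph of a function of $y_1$, defined on an open interval around $z_1$.
Suppose that its left and right derivatives at $z_1$ are $-m_-$ and $-m_+$, with $0<m_-<m_+<\infty$.
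Put $M:=\sqrt{m_+/m_-}$.
Then, as $p\to\infty$,
\[
\err(z,\A_p)\asymp p^{-1},\qquad\err(z,\B_p)=p^{-1/\varrho(M)+o(1)},
\]
where the implied constants may depend on $Y$ and $z$.
\end{theorem}

\begin{proof}
Fix $1<M_1<M<M_2<\infty$.
Constants in this proof may depend on $Y,z,M_1,M_2$.
We use the coordinates
\[
v=\bigl(y_1-z_1,\ (y_2-z_2)/\sqrt{m_-m_+}\bigr),
\]
in which the two slopes are $-1/M$ and $-M$.
On $Y$, the nonnegative quantities $\max v$ and $\max(y-z)$ are comparable.
Define $w_1,w_2$ with $\kappa=1/M_1$.
For small $\delta>0$ the following hold.
\begin{itemize}
\item[(a)] The square $|v|\le\delta$ lies in $Q$, and each point $\delta tw_i$ with $0\le t\le1$ is componentwise at least some point of $Y$.
\item[(b)] Every point of $Y$ with $\max v\le\delta$ satisfies $-\min v\le M_2\max v$.
\end{itemize}
Property (a) follows from the slopes.
For (b), the compact sets $Y\cap\{\max v\le\delta\}$ shrink to $\{z\}$ as $\delta\to0$, since $z$ is a Pareto value.
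Each point of such a set is componentwise at least some Pareto value in the same set.
For small $\delta$, that value lies on the graph and satisfies the inequality, which persists when $v$ increases.

\emph{Lower bounds.}
Let $v^*$ minimize over $Y$ one of the functions $s$ defining $\B_p$ or $\A_p$, and suppose that $\eps:=M_2\delta^{-1}\max v^*\le1$.
By (a) and (b), the function $v\mapsto s(\delta v)-s(v^*)$ satisfies \eqref{sep}.
By (a), every utopia point lies below $-\delta\one$.
Lemmas~\ref{key} and~\ref{keyut} thus give $\err(z,\B_p)\ge cp^{-1/\varrho(M_1)}$ and $\err(z,\A_p)\ge c/p$.

\emph{Upper bounds.}
The bound for $\A_p$ is in Corollary~\ref{upcor}.
For $\B_p$, choose $K$ with $|v|\le K$ on $Q$.
Let $\chi(t):=(1+t/(2K))^N-1$, with an integer $N$ so large that $\chi(\delta)\ge1$.
On $[-K,K]$ the polynomial $\chi$ is strictly increasing, $\chi>-1$, and $\chi(t)\ge\chi'(0)t$.
Consequently
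\[
-\chi(\min v)\le M_2\,\chi(\max v)\qquad\text{on }Y .
\]
This follows from (b) if $\max v\le\delta$, and from $\chi(\delta)\ge1$ otherwise.

For small $b>0$, the map $T(y):=\frac12\one+b\,(\chi(v_1),\chi(v_2))$ sends $Q$ into $Q$, and $T(z)$ is $M_2$-proper in $T(Y)$.
Apply Corollary~\ref{upcor} to $T(Y)$ in degree $\lfloor p/N\rfloor$, and compose the polynomials with $T$.
Since $\max(T(y)-T(z))\ge b\chi'(0)\max v$, we get $\err(z,\B_p)\le Cp^{-1/\varrho(M_2)}$ for $p\ge N$.
Now let $M_1,M_2\to M$ and use the continuity of $\varrho$.
\end{proof}

\section{The Scheme and an Example}\label{s5}

Theorem~\ref{upper} leads to the following replacement for the loops over $p$ and $\lambda$ in the algorithm of \cite{HJLY}.

\begin{framed}
\noindent{\bf Input:} a problem satisfying {\bf (H)}, a number $M\in(1,\infty]$, and a mesh size $\eta$ such that $1/\eta$ is a positive integer.
\begin{enumerate}
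\item Build the polynomial $\psi$ of Lemma~\ref{psi}.
\item For each $\bar z\in\{0,\eta,\dots,1\}^l$, find a minimizer $x_{\bar z}$ of $s_{\bar z}\circ F$ over $\Omega$.
\end{enumerate}
\noindent{\bf Output:} the values $F(x_{\bar z})$.
\end{framed}

All outputs are properly Pareto, and every $M$-proper value is approximated with error at most $(C_0+1)\eta$.
The choice $M=\infty$ covers the whole front, in degree $O(\eta^{-1/2}\log l)$.

\begin{remark}
The ``joint+marginal'' step of \cite{HJLY} can be kept, by the argument of its Theorems 4.2 and 4.3.
Suppose that $\Omega$ is the closure of its interior, and that polynomial maps $\bar F^a\ge F$ converge to $F$ in $L^1(\Omega)$ as $a\to\infty$.
Write $s=s_{\bar z}$, and let $x_a$ minimize $s\circ\bar F^a$ over $\Omega$.
For $\delta>0$, the set of $x\in\Omega$ with $s(F(x))<\min_Ys+\delta$ has positive measure.
So it contains points $x_a'$ with $|\bar F^a(x_a')-F(x_a')|\to0$.
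As $s$ is increasing on all of $\R^l$, for large $a$ we have
\[
s(F(x_a))\le s(\bar F^a(x_a))\le s(\bar F^a(x_a'))\le\min_Ys+2\delta .
\]
Thus every accumulation point of $(x_a)$ minimizes $s\circ F$.
\end{remark}

\begin{example}
On $\Omega=[-1,1]^2$, consider the bilinear objectives
\[
F_1(x)=\frac{8+5x_1+3x_1x_2}{16},\qquad F_2(x)=\frac{8-5x_1+3x_1x_2}{16}.
\]
For fixed $x_1$, both are minimized by $x_2=-\operatorname{sign}x_1$.
The front consists of the two segments from $z=(\frac12,\frac12)$ to $(\frac58,0)$ and to $(0,\frac58)$.
These are the points $z+\frac t2w_i$, $0\le t\le1$, with $M=4$.
The proof of Theorem~\ref{main} applies with the scale $\frac12$ in place of $\frac14$, and gives
\[
\err(z,\A_p)\asymp p^{-1},\qquad\err(z,\B_p)\asymp p^{-4}.
\]
In particular, the properly Pareto value $z$ minimizes no order-preserving polynomial at all.

Here the balance \eqref{balance} can be seen in closed form.
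The product $L(\tau)=\prod_{j\ge1}(1+\tau/j^4)$ satisfies
\[
L(a^4/4)=\frac{\cosh\pi a-\cos\pi a}{\pi^2a^2},\qquad L(-a^4)=\frac{\sinh\pi a\,\sin\pi a}{\pi^2a^2}.
\]
So the peaks of $|L(-4\tau)|$ have the same size as $L(\tau)$ when $\tau\to\infty$.
\end{example}

\section{Conclusion}\label{s6}

For order-preserving polynomial scalarizations, the worst-case degree needed to approximate $M$-proper robust Pareto values within a small error $\eps$ has order $\eps^{-\varrho(M)}\log l$.
The utopia point method needs order $\eps^{-1}\log l$.
Without a trade-off bound, the dependence on $\eps$ can thus be improved by exactly a square root.
A finite trade-off bound allows a further gain, which the utopia point method cannot use.

These results concern degree only.
We make no claim about the order at which Lasserre's hierarchy becomes exact for \eqref{sz}, or about numerical conditioning.
It would be interesting to extend Theorem~\ref{corner} to three or more objectives, where the tangent cone of the front is no longer described by two slopes.

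\end{document}
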